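# STABILITY OF SET-VALUED OPTIMIZATION PROBLEMS WITH QUASI-EQUILIBRIUM CONSTRAINTS VIA GENERAL ORDERING SETS: AN EXACT CRITERION AND THE LIMITS OF DECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the $E$-minimal point sets of a set-valued optimization problem with approximate quasi-equilibrium constraints converge, in the sense of Painlevé-Kuratowski, under every uniform perturbation of the data. The data are continuous, the constraint maps have compact convex values, the feasible set lies in the interior of a compact convex subset of $\mathbb R^d$, and $E$ is a closed improvement set. Convergence of the constraint sets is not assumed. We first give a necessary and sufficient condition for this stability. Then, for rational piecewise linear data, we determine when it can be checked. Stability is decidable for $d\le3$ and undecidable for every $d\ge4$, even if the values of the constraint map are boxes. The ordering set alone can cause undecidability: for one fixed problem with four variables and two objectives, no algorithm recognizes the polyhedral improvement sets that give stability. Such a problem with $d$ variables and $m$ objectives exists exactly when $d\ge4$ and $m\ge2$, and with a single-valued objective exactly when $d\ge4$ and $m\ge3$. None exists if only transitive ordering sets are allowed.

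**Key words:** *set-valued optimization, quasi-equilibrium constraints, improvement set, Painlevé-Kuratowski convergence, essential set, undecidability*

**Mathematics Subject Classification:** *49K40, 90C29, 90C31, 03D35, 55M20*

---

## 1 Introduction

In an optimization problem with quasi-equilibrium constraints, a feasible point must be a fixed point of a set-valued map $K$ and must satisfy an equilibrium condition. A small error in $K$ can destroy fixed points, and so can remove a large part of the feasible set. It is therefore important to know when the solutions of perturbed problems approach those of the original one.

Painlevé-Kuratowski convergence is a standard way to express this. Huang [10] studied it for vector-valued and set-valued optimization, Lucchetti and Miglierina [12] for convex vector problems, and Anh et al. [1] for vector quasi-equilibrium problems. These works use ordering cones. The improvement sets of Chicco et al. [3] and Gutiérrez, Jiménez and Novo [8] give more general relations, which need not be transitive, and Lalitha and Chatterjee [11] obtained stability results for them.

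Wang, Shao and Peng [20] combined set-valued objectives, approximate quasi-equilibrium constraints and improvement sets in one model, (PSOP), and asked whether stability can be established for such general ordering sets. They proved upper convergence of the $E$-minimal point sets for open $E$ and lower convergence for closed $E$. Both results assume that the constraint sets converge. Their sufficient condition for that assumes in turn that every fixed point of $K$ is a limit of perturbed fixed points. Further sufficient conditions under general ordering sets have since been found for set optimization [15, 16], and Royset [19] obtained stability in bilevel optimization by changing the formulation. To our knowledge, no necessary and sufficient condition on the unperturbed data of (PSOP) is known, nor is it known whether a checkable one can exist.

We address both questions for continuous data, convex-valued $K$, interior feasible sets and closed $E$. Theorem 4.1 is an exact criterion for stability under all uniform perturbations. One of its three conditions concerns dominated points, and this condition is redundant for all problems precisely when $E$ is transitive (Theorem 4.2). For rational piecewise linear problems with $d$ variables and $m$ objectives, and polyhedral $E$, we obtain the following classification (Corollary 6.6).

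| Input | Stability is decidable |
|---|---|
| the problem, with $E$ fixed or also given | iff $d\le3$ |
| $E$, with the problem fixed | for every problem iff $d\le3$ or $m=1$ |
| $E$, with a problem with single-valued objective fixed | for every such problem iff $d\le3$ or $m\le2$ |
| a transitive $E$, with the problem fixed | always |

Thus, from four variables on, every algorithmically checkable sufficient condition for stability misses some stable problems. For general ordering sets this remains true of conditions designed for one particular problem.

The closest earlier work is topological. Persistence of fixed points goes back to Fort [4] and O'Neill [14]. Čadek et al. [2] proved that extendability of maps into $S^2$ is undecidable, by encoding quadratic Diophantine equations in $\pi_3(S^2)$. Franek and Krčál [5] related robust solvability of equations to this extension problem and obtained both algorithms and undecidability. Franek, Krčál and Wagner [6] applied the method to worst-case optimal values. We borrow the idea of the encoding from [2], and Lemma 3.2 is a set-valued counterpart of the criterion in [5].

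Those results do not give the table. The fixed point equation of a single-valued $K$ lies in the decidable range of [5] for every $d$. The hard instances of [2, 5] are abstract complexes that are not required to lie in $\mathbb R^4$, and they involve no ordering set. We use two further devices. First, boxes of varying dimension let us store an integer as a winding number, carry it along a thin band, and convert it into a two-dimensional degree. This fits the encoding into $\mathbb R^4$. Second, a nontransitive ordering set can select a spiral in the feasible set, and the number of its turns becomes the input of a fixed Diophantine system.

Section 2 contains the definitions. Section 3 identifies the regions in which feasible points survive all perturbations, and Section 4 proves the stability criterion. Section 5 treats the decidable cases and Section 6 the undecidable ones.

## 2 Preliminaries

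Let $A\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $Y,Z,W$ be real Banach spaces and let $B\subset Z$ be nonempty and compact. The cones $C_Y\subset Y$ and $C\subset W$ are closed, convex and pointed, with nonempty interior. Fix $e\in\operatorname{int}C_Y$ and a closed set $D$ with $\emptyset\ne D\ne Y$ and $D+C_Y=D$. We write $\mathbb B(y,r)$ for an open ball and $a_+=\max\{a,0\}$.

**Definition 2.1** ([3, 8, 11]). A nonempty set $E\subset W$ is an *improvement set* if $0\notin E$ and $E+C=E$. It is *transitive* if $E+E\subset E$. For $F\subset W$, put
$$\mathrm{EMin}\,F=\{y\in F:F\cap(y-E)=\emptyset\},\qquad \mathrm{EWMin}\,F=\{y\in F:F\cap(y-\operatorname{int}E)=\emptyset\}.$$

All improvement sets in this paper are closed. Hence $d(0,E)>0$. Also $E+\operatorname{int}C\subset\operatorname{int}E$. We say that $z$ *dominates* $y$ if $y-z\in E$, and *strictly dominates* $y$ if $y-z\in\operatorname{int}E$.

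The data $(K,T,g,\varepsilon,f)$ consist of a number $\varepsilon\ge0$, a continuous map $g:A\times B\times A\to Y$, and continuous maps $K:A\rightrightarrows A$, $T:A\rightrightarrows B$, $f:A\rightrightarrows W$ with nonempty compact values. The values of $K$ are convex. The constraint set is
$$S=\{x\in K(x):g(x,t,y)+\varepsilon e\in D\ \ \forall t\in T(x),\ \forall y\in K(x)\}.$$
A *problem* is a choice of such data with $S\subset\operatorname{int}A$.

A *perturbation* is a sequence of data $(K_n,T_n,g_n,\varepsilon_n,f_n)$ of the same kind converging uniformly to $(K,T,g,\varepsilon,f)$, with sets compared in the Hausdorff distance. Nothing is required of its constraint sets $S_n$. As in [20], the perturbed problems are
$$(PSOP):\qquad \min{}_E\,f_n(x)\quad\text{s.t. }x\in S_n.$$

**Definition 2.2.** A problem is *$E$-stable* if every perturbation satisfies
$$\limsup_{n\to\infty}\mathrm{EMin}\,f_n(S_n)\subset\operatorname{cl}\mathrm{EMin}\,f(S)\subset\liminf_{n\to\infty}\mathrm{EMin}\,f_n(S_n).$$
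Here $\liminf$ and $\limsup$ are the Painlevé-Kuratowski limits. The closure is needed because these limits are closed.

The function $\xi(z)=\min\{r:z+re\in D\}$ of [7] is finite and Lipschitz, and $\xi(z-re)=\xi(z)+r$. Put
$$h(x)=\max\{\xi(g(x,t,y)):t\in T(x),\ y\in K(x)\}-\varepsilon .$$
Then $h$ is continuous, $S=\{x\in K(x):h(x)\le0\}$, and $h_n\to h$ uniformly along any perturbation.

**Remark 2.3.** Compactness and uniform convergence give two facts. If $x_n\in S_n$ and $y_n\in f_n(x_n)$ along a subsequence, then a further subsequence converges to some $(x,y)$ with $x\in S$ and $y\in f(x)$. If $x_n\to x$ and $z\in f(x)$, then there are $z_n\in f_n(x_n)$ with $z_n\to z$.

A set is *semilinear* if it is a finite Boolean combination of rational half-spaces. A map is semilinear if its graph is. By Fourier–Motzkin elimination, any set defined from semilinear sets by a first-order formula with addition and order is semilinear and can be computed. In particular, such sentences are decidable.

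**Definition 2.4.** A problem is *piecewise linear*, with $d$ variables and $m$ objectives, if $W=\mathbb R^m$, the spaces $Y,Z$ are Euclidean, all its sets, cones and maps are semilinear, $e$ and $\varepsilon$ are rational, and
$$K(x)=\{y:\langle a_i,y\rangle\le b_i(x),\ i=1,\dots,l\}$$
with rational vectors $a_i$ and continuous semilinear functions $b_i$. A closed semilinear improvement set is called *polyhedral*. It need not be convex. We use the maximum norm on $\mathbb R^m$.

Besides elementary homotopy theory [9], we use the following classical facts.

**Lemma 2.5.**

(i) ([13]) *There are an undecidable set $\mathcal H$ of positive integers and symmetric integer matrices $\Lambda_1,\dots,\Lambda_\nu$ of order $k+1$ such that a positive integer $a$ lies in $\mathcal H$ if and only if*
$$z_0=1,\qquad z_1=a,\qquad z^{\top}\Lambda_1z=\dots=z^{\top}\Lambda_\nu z=0 \tag{2.1}$$
*has a solution $z=(z_0,\dots,z_k)\in\mathbb Z^{k+1}$.*

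(ii) ([17]) *A map $S^3\to S^2$ extends over the four-dimensional ball if and only if its Hopf invariant is zero. This homotopy invariant is the linking number of the preimages of two regular values.*

(iii) ([18, Chapter 2]) *A piecewise linear map between compact polyhedra is simplicial for suitable subdivisions. These may be taken rational if the data are rational.*

The form (2.1) follows from the Davis–Putnam–Robinson–Matiyasevich theorem by introducing variables for monomials, homogenizing with $z_0$, and doubling the equations.

## 3 Essential Regions of the Constraint Sets for (PSOP)

In this section we describe, in terms of the unperturbed data, the regions from which feasible points cannot be removed.

**Definition 3.1.** A *$\delta$-field* on $Q\subset A$ is a continuous map $u$ from $Q$ to the Euclidean unit sphere of $\mathbb R^d$ such that
$$\langle u(x),y-x\rangle\le\delta\qquad\forall x\in Q,\ \forall y\in K(x).$$
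A relatively open set $R\subset A$ is *removable* if each compact subset of $R$ has a $\delta$-field for every $\delta>0$. Otherwise $R$ is *essential*. For open $U\subset W$, put
$$R(U)=\{x\in A:h(x)<0,\ f(x)\cap U\ne\emptyset\}.$$

The set $R(U)$ is relatively open. A relatively open set containing an essential set is essential. If $R$ contains no fixed point of $K$, then $R$ is removable: take for $u(x)$ the unit vector pointing to $x$ from its nearest point in $K(x)$.

**Lemma 3.2.** *Let $U\subset W$ be open.*

(i) *If $R(U)$ is essential, there is a compact set $Q\subset R(U)$ such that every perturbation has $S_n\cap Q\neq\emptyset$ for all large $n$.*

(ii) *If $R(U)$ is removable and $Q\subset\{x\in A:f(x)\cap U\ne\emptyset\}$ is compact, some perturbation of $K$ and $g$ alone has $S_n\cap Q=\emptyset$ for all large $n$. Given $x_0\in S\setminus Q$, one can also arrange that $x_0\in S_n$ for all $n$.*

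*Proof.* (i) Choose a compact $Q\subset R(U)$ and $\delta>0$ such that $Q$ has no $\delta$-field. For large $n$, we have $h_n<0$ on $Q$, and $K_n$ is within $\delta$ of $K$. Suppose $K_n$ has no fixed point in $Q$. The unit vector $u(x)$ pointing to $x$ from its nearest point in $K_n(x)$ is continuous on $Q$, and $\langle u(x),y-x\rangle<0$ for $y\in K_n(x)$. So $u$ is a $\delta$-field, a contradiction.

(ii) Choose $r>0$ such that the closed $2r$-neighborhood of $S$ lies in $A$. Let $\lambda:A\to[0,1]$ be continuous and equal to $1$ on $Q$, with $\lambda(x_0)=0$ if $x_0$ is given. Choose $\eta_n\in(0,1/n)$ so small that changing $K$ by at most $\eta_n\operatorname{diam}A$ changes $h$ by at most $1/n$.

The compact set
$$Q_n=\{x\in Q:h(x)\le-1/n,\ d(x,S)\le r\}$$
lies in $R(U)$, so it has an $(\eta_nr/2)$-field $u_n$. Extend $x\mapsto x-ru_n(x)$ from $Q_n$ to a continuous map $w_n:A\to A$, and put
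$$K_n(x)=(1-\eta_n\lambda(x))K(x)+\eta_n\lambda(x)w_n(x),\qquad g_n(x,t,y)=g(x,t,y)-\tfrac2n\lambda(x)e .$$
This is a perturbation, and it does not change the constraints at $x_0$.

For $x\in Q_n$ and $y\in K_n(x)$ we have $\langle u_n(x),y-x\rangle\le\eta_nr/2-\eta_nr<0$, so $x\notin K_n(x)$. If $x\in Q$ and $h(x)>-1/n$, then $h_n(x)>0$. By Remark 2.3, $S_n$ lies within distance $r$ of $S$ for large $n$. Hence $S_n\cap Q=\emptyset$ for large $n$. $\square$

For the rest of this section the problem is piecewise linear. We reduce removability to a question about a finite complex.

The normal cones of $K(x)$ at its vertices are generated by subsets of the $a_i$. Hence every support function of a value $K(x)$ is linear on each chamber cut out by the hyperplanes spanned by subsets of the $a_i$. Refine these chambers to a complete simplicial fan with rational ray generators $n_j$. The convex hulls of the generators of its cones form a simplicial $(d-1)$-sphere $\Sigma$. The functions
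$$c_j(x)=\max_{y\in K(x)}\langle n_j,y-x\rangle$$
are continuous and semilinear. If $u\in\Sigma$ has barycentric coordinates $\mu_j(u)$, then
$$\max_{y\in K(x)}\langle u,y-x\rangle=\sum_j\mu_j(u)c_j(x). \tag{3.1}$$

Call a continuous map $u:Q\to\Sigma$ *$\delta$-admissible* if $\mu_j(u(x))>0$ implies $c_j(x)<\delta$. Let $L(x)$ be the subcomplex of $\Sigma$ induced on the vertices $n_j$ with $c_j(x)\le0$.

**Lemma 3.3.**

(i) *A relatively open set $R\subset A$ is removable if and only if each compact subset of $R$ has a $\delta$-admissible map for every $\delta>0$.*

(ii) *Each $L(x)$ is empty, contractible, or homotopy equivalent to a sphere of dimension at most $d-1$.*

*Proof.* (i) Radial projection changes $\delta$ by a bounded factor. So we may use fields with values in $\Sigma$ for which (3.1) is at most $\delta$. A $\delta$-admissible map is such a field. Conversely, for such a field the numbers $\mu_j(u(x))(2\delta-c_j(x))_+$ are not all zero. After normalization they are the coordinates of a $2\delta$-admissible map.

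(ii) The part of $\Sigma$ where (3.1) is nonpositive deformation retracts onto $L(x)$: decrease to zero the coordinates with $c_j(x)>0$, and renormalize. This part is radially homeomorphic to the intersection of a closed convex cone with the unit sphere. If the cone is a subspace, the intersection is empty or a sphere. Otherwise the cone contains a unit vector $v$ but not $-v$, and the intersection contracts to $v$. $\square$

Consider a polyhedral subdivision of $A$ into relatively open cells on which every $c_j$ has constant sign. Then $L$ has a constant value $L(\tau)$ on each cell $\tau$. Write $\tau<\tau'$ if $\tau$ is a proper face of $\tau'$, in which case $L(\tau')\subset L(\tau)$. The simplices of the barycentric subdivision correspond to chains of cells. If $R$ is a relatively open union of cells, let $\Delta_R$ be the subcomplex formed by the chains of cells contained in $R$.

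**Theorem 3.4.** *Such a set $R$ is removable if and only if some continuous map $u:\Delta_R\to\Sigma$ sends each simplex $\tau_0<\dots<\tau_l$ into $L(\tau_0)$.*

*Proof.* Let $R$ be removable. The set $\Delta_R$ is a compact subset of $R$. If $c_j>0$ on $\tau_0$, then $c_j>0$ on every cell of a chain $\tau_0<\dots<\tau_l$. So $c_j$ has a positive minimum on the corresponding closed simplex. Take $\delta$ below all these finitely many minima. A $\delta$-admissible map on $\Delta_R$ then has the required property.

Conversely, let $u$ be given. Let $t_\tau(x)$ be the coordinates of $x$ in the barycentric subdivision. For $\eta>0$, define $\rho:R\to\Delta_R$ by normalizing the weights
$$t_\tau(x)\,(\eta-d(x,\tau))_+,\qquad\tau\subset R .$$
The cell containing $x$ has positive weight, so $\rho$ is well defined and continuous. If $\tau_0$ is the smallest cell of positive weight, then $d(x,\tau_0)<\eta$ and $u(\rho(x))\in L(\tau_0)$. By uniform continuity of the $c_j$, the map $u\circ\rho$ is $\delta$-admissible once $\eta$ is small. $\square$

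**Corollary 3.5.** *Let $R\subset\mathbb R^p\times A$ be semilinear, with relatively open sections $R_z\subset A$. One can compute a finite semilinear partition of $\mathbb R^p$ such that, on each part, either all $R_z$ are removable or all are essential.*

*Proof.* Take a rational hyperplane arrangement in $\mathbb R^p\times\mathbb R^d$ for which $R$, $\mathbb R^p\times A$ and the sign sets of the $c_j$ are unions of cells. Partition the points $z$ according to which cells meet $\{z\}\times A$. The sections of these cells subdivide $A$, and their face relation is determined by their sign vectors. So, on each part, the complex $\Delta_{R_z}$ and its labels $L(\tau)$ do not depend on $z$. Apply Theorem 3.4. $\square$

## 4 Painlevé-Kuratowski Convergence of Solutions for (PSOP)

In this section the problem is any problem in the sense of Section 2, and $F=f(S)$.

**Theorem 4.1.** *Let $E$ be a closed improvement set. The problem is $E$-stable if and only if the following conditions hold:*

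(a) *$\mathrm{EWMin}\,F=\operatorname{cl}\mathrm{EMin}\,F$;*

(b) *$R(\mathbb B(y,r))$ is essential for all $y\in\mathrm{EMin}\,F$ and $r>0$;*

(c) *$R(y-\operatorname{int}E)$ is essential whenever $x\in S$ and $y\in\mathrm{EWMin}\,f(x)\setminus\mathrm{EWMin}\,F$.*

*In that case $\mathrm{EWMin}\,f_n(S_n)\xrightarrow{P.K.}\mathrm{EWMin}\,F$ for every perturbation as well.*

*Proof. Sufficiency.* We adapt the limiting arguments of [20, Theorems 4.2 and 5.1], with Lemma 3.2 in place of convergence of the constraint sets.

Let $y\in\mathrm{EMin}\,F$. By (b) and Lemma 3.2(i), there are $y_n\in f_n(S_n)$, for large $n$, with $y_n\to y$. If infinitely many $y_n$ were dominated in $f_n(S_n)$, then Remark 2.3 and the closedness of $E$ would give a point of $F$ dominating $y$. Therefore
$$\operatorname{cl}\mathrm{EMin}\,F\subset\liminf_n\mathrm{EMin}\,f_n(S_n).$$

Now let $y_n\in\mathrm{EWMin}\,f_n(S_n)$ converge to $y$ along a subsequence. We may assume that $y_n\in f_n(x_n)$ with $x_n\in S_n$, that $x_n\to x\in S$, and that $y\in f(x)$. By Remark 2.3 and the openness of $\operatorname{int}E$,
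$$f(x')\cap(y-\operatorname{int}E)=\emptyset \tag{4.1}$$
whenever $x'$ is a cluster point of points $x_n'\in S_n$ taken along this subsequence. In particular, $y\in\mathrm{EWMin}\,f(x)$. If $y\notin\mathrm{EWMin}\,F$, then (c) and Lemma 3.2(i) give such a cluster point in $R(y-\operatorname{int}E)$, contrary to (4.1). Hence
$$\limsup_n\mathrm{EWMin}\,f_n(S_n)\subset\mathrm{EWMin}\,F.$$
Together with (a), the two inclusions prove both convergence statements.

*Necessity.* Let the problem be $E$-stable. If (b) fails at $(y,r)$, apply Lemma 3.2(ii) to $Q=\{x:d(y,f(x))\le r/2\}$. The resulting sets $f(S_n)$ stay away from $y$, a contradiction.

For (a) and (c) we prove the following claim:
$$x_0\in S,\quad y\in\mathrm{EWMin}\,f(x_0),\quad R(y-\operatorname{int}E)\text{ removable}\quad\Longrightarrow\quad y\in\operatorname{cl}\mathrm{EMin}\,F. \tag{4.2}$$
Fix a unit vector $v\in\operatorname{int}C$, put $r=d(0,E)/3$, and let $0<\delta<r$. The set
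$$Q=\{x\in A:f(x)\cap(y-\delta v-E)\ne\emptyset\}$$
is compact. It is contained in $\{x:f(x)\cap(y-\operatorname{int}E)\neq\emptyset\}$, so it does not contain $x_0$. Lemma 3.2(ii) gives constraint data within $\delta$ of the original ones whose constraint set $S'$ contains $x_0$ and misses $Q$. Put
$$\Theta(z)=z-\delta\,(1-\|z-y\|/r)_+\,v,\qquad f'(x)=\Theta(f(x)).$$
Then $f'$ is within $\delta$ of $f$, and $y-\delta v\in f'(S')$.

Let $z\in f(S')$. If $\|z-y\|\ge r$, then $\Theta(z)=z\notin y-\delta v-E$. If $\|z-y\|<r$, then $\|\Theta(z)-(y-\delta v)\|<2r<d(0,E)$. So $y-\delta v\in\mathrm{EMin}\,f'(S')$. Letting $\delta\to0$ and using stability proves (4.2).

If $y\in\mathrm{EWMin}\,F$, then $R(y-\operatorname{int}E)$ contains no fixed point of $K$, so it is removable. Thus (4.2) gives $\mathrm{EWMin}\,F\subset\operatorname{cl}\mathrm{EMin}\,F$. The reverse inclusion holds because $\mathrm{EWMin}\,F$ is closed. This proves (a). Condition (c) follows from (a) and (4.2). $\square$

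The next example shows that (c) is needed, and that stability does not require convergence of the constraint sets.

**Example 4.1.** Let $A=[-3,3]$, $h\equiv-1$ and $K(x)=\{Px\}$, where $P$ is the projection onto $[-1,1]$. Then $S=[-1,1]$, while $K_n=(1-\frac1n)K$ gives $S_n=\{0\}$. In $W=\mathbb R^2$ with $C=\{(s,t):t\ge|s|\}$, put $p=(-10,0)$, $q=(30,0)$ and
$$f(x)=\{p,q,(Px,0)\},\qquad E=\{(s,t):t\ge\min\{|s-10|-2,\ |s-30|-\alpha\}\},$$
where $0<\alpha<2$. Then $\mathrm{EMin}\,F=\mathrm{EWMin}\,F=\{p\}$. A $\delta$-field on $A$ would be constant, so none exists for $\delta<2$. Hence (a) and (b) hold.

If $\alpha>1$, condition (c) is vacuous and the problem is $E$-stable. If $\alpha\le1$, then $q\in\mathrm{EWMin}\,f(1)$ and $R(q-\operatorname{int}E)=(-\alpha,\alpha)$ is removable. So the problem is not $E$-stable.

**Theorem 4.2.** *Let $E\subset W$ be a closed improvement set. Conditions* (a) *and* (b) *imply $E$-stability for every problem with objective space $W$ if and only if $E$ is transitive.*

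*Proof.* Let $E$ be transitive, assume (b), and let $z_0\in F$ strictly dominate $y$. In a sequence $z_0,z_1,\dots$ in $F$ where each point dominates its predecessor, all mutual distances are at least $d(0,E)$. Since $F$ is compact, a sequence that is continued as long as possible ends at some $z\in\mathrm{EMin}\,F$. We have
$$y-z\in\operatorname{int}E+(E\cup\{0\})\subset\operatorname{int}E .$$
So $y-\operatorname{int}E$ contains a ball about $z$, and (b) implies (c).

Suppose that $E$ is not transitive. As $E=\operatorname{cl}\operatorname{int}E$ and $\partial E$ is closed and nowhere dense, there are $v,w\in\operatorname{int}E$ with $v+w\notin E$ and $-v,-w,-v-w\notin\partial E$. Take $A=[-2,2]$ and $h(x)=d(x,\{-1,0,1\})-\frac14$. On the three intervals forming $\{h\le0\}$, let $f$ take the values $0$, $v$, $v+w$, in this order. Let $K(x)=A$ on the outer intervals and $K(x)=\{x\}$ on the middle one. Extend both maps continuously.

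Then $\mathrm{EMin}\,F=\mathrm{EWMin}\,F\subset\{0\}$, and (b) holds. But $R(v+w-\operatorname{int}E)$ is the interior of the middle interval, which is removable. So (c) fails. $\square$

## 5 Decidable Cases of Stability for (PSOP)

In this section all problems are piecewise linear and all improvement sets are polyhedral. Conditions (a)–(c) form a first-order sentence in the data and the two sets
$$V=\{y:R(\mathbb B(y,r))\text{ is essential for all }r>0\},\qquad V_E=\{y:R(y-\operatorname{int}E)\text{ is essential}\}.$$
Both sets are semilinear by Corollary 3.5. Stability can therefore be decided whenever descriptions of them are available.

**Theorem 5.1.** *There is an algorithm that, given a piecewise linear problem with $d\le3$ variables and a polyhedral improvement set $E$, decides whether the problem is $E$-stable.*

*Proof.* By Corollary 3.5, we can compute $V$ and $V_E$ by testing one rational parameter in each of finitely many parts. So it suffices to decide the condition of Theorem 3.4.

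For a simplex $s=(\tau_0<\dots<\tau_l)$ of $\Delta_R$, put $L_s=L(\tau_0)$. These complexes increase with $s$. Call a continuous map or a chain map *carried* if it sends each $s$ into $L_s$. We claim that a carried continuous map exists if and only if there is a carried integral chain map $\alpha:C_*(\Delta_R)\to C_*(\Sigma)$ sending vertices to vertices. This claim gives the algorithm: there are finitely many assignments of vertices, and for each one the remaining conditions are linear equations over $\mathbb Z$.

Given a carried continuous map, apply cellular approximation skeleton by skeleton inside the $L_s$. The induced chain map is as required.

Conversely, let $\alpha$ be given. We have $\dim\Delta_R\le3$ and $\dim\Sigma\le2$. By Lemma 3.3, each $L_s$ is contractible or homotopy equivalent to $S^0$, $S^1$ or $S^2$. We build a carried cellular map $u$, starting with $u=\alpha$ on vertices. Write $u_\#$ for its chain map.

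Let $s$ be an edge. The images of its ends lie in one component of $L_s$, since their difference is $\partial\alpha(s)$. Every class in $H_1(L_s)$ is represented by a loop in that component. So we can map $s$ to an edge path with
$$u_\#(s)=\alpha(s)+\partial\gamma(s),\qquad\gamma(s)\in C_2(L_s).$$
Let $\gamma$ vanish in the other degrees, and replace $\alpha$ by $\alpha+\partial\gamma+\gamma\partial$. This is a carried chain map that agrees with $u_\#$ on vertices and edges.

Let $s$ be a triangle. The loop $u|_{\partial s}$ is null-homologous in $L_s$, hence null-homotopic, so $u$ extends cellularly over $s$. The cycle $\alpha(s)-u_\#(s)$ is represented by a map of $S^2$ into the same component of $L_s$. Since $C_3(\Sigma)=0$, we can change the extension so that $u_\#(s)=\alpha(s)$.

Let $s$ be a tetrahedron. Then $u_\#(\partial s)=\partial\alpha(s)=0$. The Hurewicz map $\pi_2\to H_2$ is injective on each component of $L_s$, so $u$ extends over $s$. $\square$

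We next fix a problem with $m=2$, single-valued $f$ and arbitrary $d$. We show that only finitely much information about a set $y-\operatorname{int}E$ matters.

Choose rational coordinates $(s,t)$ on $W$ with $(0,1)\in\operatorname{int}C$. Every closed improvement set is then the epigraph of a Lipschitz function. So $y-\operatorname{int}E$ has the form
$$U_\sigma=\{(s,t):t<\sigma(s)\}$$
with $\sigma$ continuous.

Triangulate $A$ and $f(A)$ rationally so that $f$ is simplicial and the functions $h,c_j$ have constant sign on open simplices. Choose a finite arrangement of rational lines for which every open simplex of $f(A)$ is a union of cells. Include the lines bounding an axis-parallel rectangle around $f(A)$, and add a vertical line through every crossing point. Let $s_0<\dots<s_k$ be the abscissae of the vertical lines, and let $\zeta_1(s)\le\dots\le\zeta_r(s)$ be the heights of the other lines. The $\zeta_j$ are continuous and can coincide only at the points $s_i$.

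For each interval $J=[s_{i-1},s_i]$, put
$$G_0=J,\qquad G_j=\{s\in J:\zeta_j(s)<\sigma(s)\}\quad(1\le j\le r),\qquad G_{r+1}=\emptyset .$$
Define the *type* of a component $\Gamma$ of $G_j$ by downward induction on $j$. It is the pair formed by the set of endpoints of $J$ lying in $\Gamma$ and the set of types of the components of $G_{j+1}$ contained in $\Gamma$. The *type of $\sigma$* is the list of the types of $G_0$ over the $k$ intervals. Multiplicities are not recorded, so there are finitely many types.

**Lemma 5.2.** *If $\sigma$ and $\sigma'$ have the same type and $R(U_{\sigma'})$ is removable, then $R(U_\sigma)$ is removable.*

*Proof.* Let $Q\subset R(U_\sigma)$ be compact. Choose $\eta>0$ such that $t\le\sigma(s)-\eta$ on $f(Q)$. In $[s_0,s_k]$, put
$$H_j=\{\zeta_j\le\sigma-\eta\},\qquad G_j'=\{\zeta_j<\sigma'\}.$$
We construct a continuous map $Q\to R(U_{\sigma'})$ that keeps every point in its open simplex.

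*Step 1. There is a continuous self-map $\varphi$ of $[s_0,s_k]$ that fixes each $s_i$, maps each $(s_{i-1},s_i)$ into itself, and satisfies $\varphi(H_j)\subset G_j'$ for all $j$.*

Work on one interval $J$. By equality of types, we can assign to each component $\Gamma$ of $G_j$ a component $\Gamma'$ of $G_j'\cap J$ of the same type, compatibly with inclusions between successive levels. For $s\in J$, let $j(s)$ be the largest $j$ with $s\in G_j$, and let $\Gamma_s$ be the corresponding component. Choose a relatively open neighborhood $O_s\subset\Gamma_s$ of $s$ that misses $H_j$ for $j>j(s)$.

If $s$ is interior to $J$, take $O_s\subset\operatorname{int}J$, and let $\varphi_s$ be constant on $O_s$ with value in $\Gamma_s'\cap\operatorname{int}J$. If $s$ is an endpoint, then $s\in\Gamma_s'$. In this case shrink $O_s$ into $\Gamma_s'$ and let $\varphi_s$ be the identity.

Suppose $\bar s\in O_s\cap H_j$, and let $\Gamma$ be the component of $G_j$ containing $\bar s$. Then $j\le j(s)$ and $\Gamma_s\subset\Gamma$, so $\varphi_s(\bar s)\in\Gamma'$. Since $\Gamma'$ is an interval, a partition of unity combines the $\varphi_s$ into the required map.

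*Step 2. There is a continuous map $\Phi:f(Q)\to U_{\sigma'}$ that keeps every point in its cell of the arrangement.*

By compactness, choose $\theta\in(0,1)$ such that $(1-\theta)\zeta_j+\theta\zeta_{j+1}<\sigma'$ on $\varphi(H_j)$ for all $j<r$. Let $\kappa_j:[s_0,s_k]\to[\theta,1]$ be continuous, equal to $1$ on $H_{j+1}$, and equal to $\theta$ outside $\varphi^{-1}(G'_{j+1})$. For $(s,t)\in f(Q)$, write $t=(1-\lambda)\zeta_j(s)+\lambda\zeta_{j+1}(s)$ with $\lambda\in[0,1]$, and put
$$\Phi(s,t)=\big(\varphi(s),\ (1-\lambda')\zeta_j(\varphi(s))+\lambda'\zeta_{j+1}(\varphi(s))\big),\qquad\lambda'=\kappa_j(s)\lambda .$$

If $t=\zeta_{j+1}(s)$, then $s\in H_{j+1}$ and $\kappa_j(s)=1$. If $\zeta_j(s)=\zeta_{j+1}(s)$, then $\varphi(s)=s$. Hence the formulas agree on overlaps and define a continuous map that preserves cells. The image lies in $U_{\sigma'}$ when $\varphi(s)\in G'_{j+1}$. Otherwise $\lambda'\le\theta$ and $s\in H_j$, so it lies in $U_{\sigma'}$ by the choice of $\theta$.

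*Step 3. Lifting to $A$.*

For $x\in Q$, let $x_v$, $z_w$ and $z_w'$ be the barycentric coordinates of $x$, $f(x)$ and $\Phi(f(x))$. Then $z_w=\sum_{f(v)=w}x_v$, and $z'_w$ vanishes exactly when $z_w$ does. Let $\Psi(x)$ have coordinates $x_vz'_{f(v)}/z_{f(v)}$, read as zero when $z_{f(v)}=0$. This coordinate is at most $z'_{f(v)}$, so $\Psi$ is continuous. It keeps each point in its open simplex, and $f\circ\Psi=\Phi\circ f$. Thus $\Psi(Q)\subset R(U_{\sigma'})$, and $\Psi$ preserves the signs of the $c_j$.

Given $\delta>0$, compactness yields $\delta'>0$ such that $c_j(x)\ge\delta$ implies $c_j(\Psi(x))\ge\delta'$ for all $x\in Q$ and all $j$. If $u$ is $\delta'$-admissible on $\Psi(Q)$, then $u\circ\Psi$ is $\delta$-admissible on $Q$. Lemma 3.3 finishes the proof. $\square$

**Theorem 5.3.** *Fix a piecewise linear problem with any number of variables.*

(i) *There is an algorithm deciding $E$-stability for transitive polyhedral improvement sets $E$.*

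(ii) *If $m=1$, or if $m=2$ and $f$ is single-valued, there is an algorithm deciding $E$-stability for all polyhedral improvement sets $E$.*

*Proof.* (i) The semilinear set $V$ does not depend on $E$, so a description of it can be built into the algorithm. By Theorems 4.1 and 4.2, it remains to check (a) and the inclusion $\mathrm{EMin}\,F\subset V$.

(ii) For $m=1$, every improvement set is transitive. Let $m=2$ and let $f$ be single-valued. By Lemma 5.2, a finite table records the types of $\sigma$ for which $R(U_\sigma)$ is essential. Build this table and $V$ into the algorithm.

Given $E$, write $y-\operatorname{int}E=U_{\sigma_y}$. The function $(y,s)\mapsto\sigma_y(s)$ is semilinear. The statement that two points lie in one component of $G_j$ is first-order. By downward induction, so is the statement that the component through a given point has a given type. Hence we can compute the set of $y$ for which $\sigma_y$ has any given type, and the table yields $V_E$. $\square$

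**Remark 5.4.** Theorem 5.3 gives an algorithm for each problem separately. By Theorem 6.4 below, these algorithms cannot be computed from the problem when $d\ge4$.

## 6 Undecidability of Stability for (PSOP)

In this section we prove that the restrictions in Section 5 cannot be relaxed. We first realize sign conditions on a vector field by box constraints.

**Definition 6.1.** A *sign system* is a nonempty compact semilinear set $X\subset\mathbb R^d$ with closed semilinear subsets $M_i^+,M_i^-$, $i=1,\dots,d$. A *solution* on $X'\subset X$ is a continuous map $u:X'\to\mathbb R^d\setminus\{0\}$ with $u_i\ge0$ on $X'\cap M_i^+$ and $u_i\le0$ on $X'\cap M_i^-$. An isolated point of $X$ lying in every $M_i^\pm$ is an *anchor*.

There is no solution on a set containing an anchor.

**Lemma 6.2.** *Let $X$ be a sign system, and let $\beta(x)\subset\mathbb R^m$ be the set of values at $x$ of finitely many continuous semilinear maps on $X$. One can compute a piecewise linear problem with box-valued $K$, and a surjection $\rho:S\to X$, such that:*

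(i) *$f=\beta\circ\rho$ on $S$, and $f$ consists of the same number of single-valued maps as $\beta$;*

(ii) *for every open $U\subset\mathbb R^m$, the set $R(U)$ is removable if and only if the system has a solution on every compact subset of*
$$X(U)=\{x\in X:\beta(x)\cap U\neq\emptyset\}.$$

*Proof.* Take a rational cube $A$ with $X\subset\operatorname{int}A$. Triangulate it so that $X$ and all $M_i^\pm$ are full subcomplexes. Let $\lambda_v(x)$ be the barycentric coordinates. For each of these subcomplexes $M$, put
$$\delta_M=\sum_{v\notin M}\lambda_v,\qquad\omega_M=(\eta-\delta_M)_+,\qquad\text{where }\eta=\frac1{2d+2}.$$

Let $\rho(x)$ have coordinates $(2\lambda_v(x)-\tau(x))_+$, where $\tau(x)>0$ makes their sum equal to one. At most $d+1$ of the $\lambda_v(x)$ are nonzero, so $\tau(x)\ge2\eta$. Hence
$$\delta_M(x)\le\eta\quad\Longrightarrow\quad\rho(x)\in M. \tag{6.1}$$
On each simplex, $\rho$ is the Euclidean projection of $2\lambda$ onto the standard simplex. It is therefore continuous, semilinear, and monotone in these coordinates.

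For $0<\theta<1$, the map $\rho_\theta=(1-\theta)\rho+\theta\,\mathrm{id}$ keeps each point in its open simplex. It is strictly monotone on each simplex, hence injective. It maps each simplex onto itself, because it maps every face into itself. So $\rho_\theta$ is a homeomorphism preserving all subcomplexes. Letting $\theta\to0$ shows that $\rho(X)=X$ and that $\rho\circ\rho_\theta^{-1}\to\mathrm{id}$ uniformly.

Choose a rational $\gamma>0$ so small that
$$K(x)=x+\gamma\prod_{i=1}^d\big[-\omega_{M_i^+}(x),\ \omega_{M_i^-}(x)\big]$$
lies in $A$ for all $x$. This is possible because the $\omega_M$ vanish near $\partial A$. Let $Y=\mathbb R$, $D=C_Y=\mathbb R_+$, $e=1$, $\varepsilon=0$ and $g(x,t,y)=\eta-\delta_X(x)$, and let $T$ be constant. Then
$$h=\delta_X-\eta,\qquad S=\{\delta_X\le\eta\}\subset\operatorname{int}A,\qquad\rho(S)=X.$$
Extend the maps forming $\beta\circ\rho$ piecewise linearly from $S$ to $A$. This defines $f$ and gives (i).

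Let $Q\subset R(U)$ be compact. Then $\rho(Q)$ is a compact subset of $X(U)$. If $u$ is a solution there, (6.1) shows that the normalization of $u\circ\rho$ is a $\delta$-field on $Q$ for every $\delta>0$.

Conversely, let $R(U)$ be removable and let $X'\subset X(U)$ be compact. For small $\theta$, we have $\rho_\theta^{-1}(X')\subset R(U)$. Take a $\delta$-field on this set and compose it with $\rho_\theta^{-1}$. We obtain a unit vector field $u$ on $X'$ with $u_i\ge-\delta'$ on $M_i^+$ and $u_i\le\delta'$ on $M_i^-$, where $\delta'=\delta/(\gamma\eta)$. If $\delta'<d^{-1/2}$, the functions $\operatorname{sgn}(u_i)(|u_i|-\delta')_+$ form a solution. $\square$

From now on $d\ge4$. Our sign systems lie in $\mathbb R^4\subset\mathbb R^d$ and require $u_4=\dots=u_d=0$ everywhere. After normalization, solutions are maps into $S^2$. The condition $u=o$, where $o=(1,0,0)$, is a conjunction of sign conditions.

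A *marked arc* is an arc, parametrized by $I=[0,1]$, on which $u_3=0$ is required and at whose ends $u=o$ is required. Its *value* in a solution is the winding number of $(u_1,u_2)$. The standard loop of value $z$ is
$$\ell_z(t)=(\cos2\pi zt,\ \sin2\pi zt,\ 0).$$
We can *prescribe* a value $a\ge1$: divide the arc into $4a$ equal parts, and on each part confine $(u_1,u_2)$ to the closed quadrant that $\ell_a$ traverses there.

A *band* is a rectangle $I\times[0,1]$ with $u_3=0$ throughout and $u=o$ on $\partial I\times[0,1]$. Its two ends are marked arcs, and they have equal values in any solution.

**Lemma 6.3.** *There is a sign system $X_0\subset\mathbb R^4$ with a marked arc, called the input, such that a positive integer $a$ is the value of the input in some solution if and only if $a\in\mathcal H$. For $a\in\mathcal H$, the solution can be taken equal to $\ell_a$ on the input. The input is the free end of a band.*

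*Proof.* We first build a gate for one symmetric integer matrix $\Lambda$ of order $k+1$. Take a four-dimensional cube $G$. In $\partial G\cong S^3$, choose an oriented framed polygonal link with linking matrix $\Lambda$. Such a link is obtained from an unlink by inserting clasps and choosing the framings. Thicken its components to disjoint solid tori
$$T_i=I\times[-1,1]\times S^1,\qquad i=0,\dots,k,$$
with orientation-preserving product structures that induce the framings. Impose
$$u=o\ \text{ on }\partial G\setminus\bigcup_i\operatorname{int}T_i,$$
where interiors are taken in $\partial G$. In each $T_i$, impose
$$u_3\ge0\ \text{ on }I\times[0,1]\times S^1,\qquad u_3\le0\ \text{ on }I\times[-1,0]\times S^1 .$$
The arcs $I\times\{0\}\times\{\theta\}$ in $T_i$ are marked arcs. In a solution on $\partial G$ they have a common value $z_i$.

Every $z\in\mathbb Z^{k+1}$ occurs. Indeed, put $\ell_{z_i}$ on $I\times\{0\}$ and $o$ on the boundary of $I\times[-1,1]$. Extend over the two halves of this rectangle into the two hemispheres. This gives a map of degree $z_i$ relative to the boundary, for a fixed choice of orientations. Use it on $T_i$, independently of $\theta$, and call the resulting solution $u^z$.

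Any solution on $\partial G$ with values $z$ is homotopic to $u^z$. On the annulus $I\times\{0\}\times S^1$, lift the angle and interpolate linearly, which keeps the boundary fixed. On the two halves of $T_i$, this extends to a homotopy to $u^z$ fixed on $\partial T_i$, because closed hemispheres are contractible.

The preimage under $u^z$ of a regular value consists of circles parallel to the cores of the tori, with algebraic multiplicity $z_i$ in $T_i$. So its Hopf invariant is $z^{\top}\Lambda z$, up to a fixed sign. By Lemma 2.5(ii), a solution on $\partial G$ extends over $G$ if and only if $z^{\top}\Lambda z=0$.

Now place disjoint gates for $\Lambda_1,\dots,\Lambda_\nu$ in $\mathbb R^4$. For each $i$, join a marked arc of $T_i$ in each gate to one of $T_i$ in the next gate by a band, matching the parametrizations. Attach two more bands to $T_0$ and $T_1$ of the first gate. Prescribe the value $1$ at the free end of the first, and take the free end of the second as the input.

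These bands can be embedded disjointly. Use distinct marked arcs for the attachments, let each band leave its cube transversally, and narrow it along a polygonal path. The paths can be chosen disjoint in the complement of the cubes, and a half twist corrects the orientation if necessary. All pieces can be taken rational.

In any solution, the bands force one vector $z$ for all gates, with $z_0=1$ and with $z_1$ equal to the input value. The gates then force (2.1). Conversely, given a solution $z$ of (2.1), extend $u^z$ over each gate and put the standard loops on the cross-sections of the bands. $\square$

**Theorem 6.4.** *Fix $d\ge4$, $m\ge1$, a rational polyhedral ordering cone $C\subset\mathbb R^m$, and any polyhedral improvement set $E$. No algorithm decides $E$-stability of piecewise linear problems with $d$ variables, even if $K$ is box-valued and $f$ is single-valued.*

*Proof.* Choose a rational $w\in C\cap\operatorname{int}E$. Then $-w\notin E$, since $0\notin E+C$. Given $a\ge1$, prescribe the value $a$ on the input of $X_0$ and add an anchor. Let $\beta=0$ on $X_0$ and $\beta=w$ at the anchor, and apply Lemma 6.2.

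Then $F=\{0,w\}$ and $\mathrm{EMin}\,F=\mathrm{EWMin}\,F=\{0\}$. We have $X(\mathbb B(0,r))=X(w-\operatorname{int}E)=X_0$ for small $r$. So conditions (b) and (c) both say that the system has no solution on $X_0$. By Lemma 6.3, the problem is $E$-stable exactly when $a\notin\mathcal H$. $\square$

We now keep the problem fixed and let the ordering set supply the integer $a$.

**Theorem 6.5.** *Let $d\ge4$ and $m\ge2$, and let $C\subset\mathbb R^m$ be a rational polyhedral ordering cone. There are one piecewise linear problem with $d$ variables and a computable sequence of polyhedral improvement sets $E_1,E_2,\dots$ such that*
$$\text{the problem is }E_a\text{-stable}\iff a\notin\mathcal H .$$
*The map $K$ is box-valued. The objective is single-valued if $m\ge3$, and has at most three values at each point if $m=2$.*

*Proof. Step 1. A counter.* Let $\mathbb A=(\mathbb R/3\mathbb Z)\times[0,1]$, with coordinates $(\theta,r)$. Embed $N=I\times\mathbb A$ piecewise linearly in $\mathbb R^4$, away from $X_0$. Impose the following conditions:

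- $u_3=0$ on $N$;
- $u=o$ on $\{0\}\times\mathbb A$ and on $I\times\{(0,0)\}$;
- on $\{1\}\times\mathbb A$, the pair $(u_1,u_2)$ lies in the $l$-th closed quadrant when $3(l-1)/4\le\theta\le3l/4$, for $l=1,\dots,4$.

Then $I\times\{(0,1)\}$ is a marked arc. Join it to the input of $X_0$ by a band, and let $X_1$ be the resulting system. Define $\pi:X_1\to\mathbb A$ as the projection on $N$ and as the constant $(0,1)$ elsewhere. This map is continuous and semilinear.

For $a\ge1$, consider the spiral staircase
$$Z_a=\bigcup_{l=0}^{3a-1}\,[l,l+1]\times\Big[\frac l{3a},\frac{l+1}{3a}\Big]\subset\mathbb A,$$
with $\theta$ read modulo $3$. It lies in the open set
$$\Omega_a=\{(\theta,r):\theta-3ar\not\equiv\tfrac32\pmod3\}.$$
We claim that
$$\begin{aligned}&\text{a solution on }\pi^{-1}(Z_a)\text{ exists}\ \Longrightarrow\ a\in\mathcal H,\\ &a\in\mathcal H\ \Longrightarrow\ \text{a solution on }\pi^{-1}(\Omega_a)\text{ exists}.\end{aligned} \tag{6.2}$$

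The path $r\mapsto(3ar,r)$ lies in $Z_a$. On the rectangle in $N$ above this path, a solution takes values in the equator of $S^2$. It is constant on two sides and winds $a$ times along the side in $\{1\}\times\mathbb A$. So the fourth side, $I\times\{(0,1)\}$, has value $a$. Lemma 6.3 gives $a\in\mathcal H$.

Conversely, on $\Omega_a$ the coordinate $\theta$ has a continuous real lift $\tilde\theta$ with $|\tilde\theta-3ar|<\frac32$. The map
$$u(t,\theta,r)=\big(\cos(2\pi t\tilde\theta/3),\ \sin(2\pi t\tilde\theta/3),\ 0\big)$$
is a solution on $I\times\Omega_a$, and it equals $\ell_a$ on $I\times\{(0,1)\}$. If $a\in\mathcal H$, it extends over the band and $X_0$ by Lemma 6.3. This proves (6.2).

*Step 2. The objective.* Since $C$ is pointed, there are rational coordinates $(s,t)\in\mathbb R^{m-1}\times\mathbb R$ in which $C\subset\{t\ge\|s\|_\infty\}$. We define a map $\beta_0:\mathbb A\rightrightarrows[-1,1]^{m-1}\times[0,1]$, independent of $a$, and compact semilinear sets $\Gamma_a\subset[-1,1]^{m-1}$.

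If $m\ge3$, take a semilinear embedding $\iota:\mathbb A\to[-1,1]^{m-1}$, and put $\beta_0=(\iota,0)$ and $\Gamma_a=\iota(Z_a)$. If $m=2$, put
$$\beta_0(\theta,r)=\Big\{\Big(\frac{2j+r}5,\ d(\theta,[j,j+1])\Big):j=0,1,2\Big\},$$
with the distance taken in $\mathbb R/3\mathbb Z$. In this case let $\Gamma_a$ consist of the numbers $(2j+r)/5$ for which $j\in\{0,1,2\}$ and $3ar\in[l,l+1]$ for some integer $0\le l<3a$ with $l\equiv j\pmod3$.

In both cases the continuous function
$$\chi_a(\theta,r)=\min\{d(s,\Gamma_a)+t:(s,t)\in\beta_0(\theta,r)\}$$
is nonnegative and vanishes exactly on $Z_a$. By compactness and quantifier elimination, we can compute a rational $\eta_a\in(0,1)$ with
$$Z_a\subset\{\chi_a<\eta_a\}\subset\Omega_a. \tag{6.3}$$

Let $v$ be the first unit vector of $\mathbb R^{m-1}$, and put $p=(-10v,0)$ and $q=(30v,0)$. Let $X$ be $X_1$ together with two anchors. Put $\beta=\beta_0\circ\pi$ on $X_1$, and give the anchors the values $p$ and $q$. Lemma 6.2 now yields a problem that does not depend on $a$, with $F=\beta(X_1)\cup\{p,q\}$.

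*Step 3. The ordering sets.* Put
$$\psi_a(s)=\min\{\|s-10v\|_\infty-2,\ \ d(30v-s,\Gamma_a)-\eta_a\},\qquad E_a=\{(s,t):t\ge\psi_a(s)\}.$$
The function $\psi_a$ is $1$-Lipschitz and $\psi_a(0)>0$. So $E_a$ is a polyhedral improvement set. Substitution gives the following relations:

- $p$ strictly dominates every point of $\beta(X_1)$;
- no point of $F$ dominates $p$, and $p$ does not dominate $q$;
- a point $(s,t)\in\beta(X_1)$ strictly dominates $q$ if and only if $d(s,\Gamma_a)+t<\eta_a$.

As $Z_a\ne\emptyset$, it follows that $p$ is the only minimal point and the only weakly minimal point of $F$ with respect to $E_a$. So (a) holds.

If an open set $U$ contains $p$, then $X(U)$ contains an anchor, and $R(U)$ is essential. This gives (b), and also (c) for every $y\in\beta(X_1)$.

Finally, $f(x)=\{q\}$ at some feasible point, so (c) applies to $q$. By Theorem 4.1, the problem is $E_a$-stable if and only if $R(q-\operatorname{int}E_a)$ is essential. We have
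$$X(q-\operatorname{int}E_a)=\pi^{-1}(\{\chi_a<\eta_a\}).$$
By (6.2), (6.3) and Lemma 6.2, the set $R(q-\operatorname{int}E_a)$ is removable exactly when $a\in\mathcal H$. $\square$

Theorems 5.1, 5.3, 6.4 and 6.5 together give the classification announced in the introduction.

**Corollary 6.6.** *Fix $d,m\ge1$ and a rational polyhedral ordering cone in $\mathbb R^m$. Consider piecewise linear problems with $d$ variables and $m$ objectives, and polyhedral improvement sets.*

(i) *With the problem as input, and with $E$ either fixed or part of the input, $E$-stability is decidable if and only if $d\le3$.*

(ii) *There is a problem for which the set $\{E:\text{the problem is }E\text{-stable}\}$ is undecidable if and only if $d\ge4$ and $m\ge2$. There is such a problem with a single-valued objective if and only if $d\ge4$ and $m\ge3$.*

(iii) *For each fixed problem, $E$-stability is decidable on the transitive sets $E$.*

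**Remark 6.7.** In Theorem 6.5 the unperturbed problem has the same unique minimal point $p$ for every $E_a$, and lower convergence always holds. The undecidable question is whether perturbed minimal points can also approach the dominated point $q$. The perturbations in Lemma 3.2 turn boxes into boxes. So Theorems 6.4 and 6.5 remain true if only box-valued $K_n$ are admitted.
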